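\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{proposition}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\SL}{\widehat{\mathcal{S}}_{\mathrm{Lasso}}}

\title{A Short Power Analysis of a Homogeneity Test\\
for High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charbonnier, Verzelen and Villers introduced a test of equality of two
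Gaussian linear regressions and proved that it attains the minimax rate of
detection without knowing the sparsity. We give a short proof of their power
theorem, for the same test and with universal constants. On the event that
the empirical covariance of the response and of the tested covariates is
accurate, rejection is a deterministic fact. The only deviation inequality
needed is the Chernoff bound for one $\chi^2$ variable. The argument also
covers the Lasso-based version of the test and relaxes one of its sparsity
conditions.
\end{abstract}

\section{Introduction}

Deciding whether two gene networks differ leads, node by node, to the
comparison of two regressions with more covariates than observations. The
classical likelihood ratio test is then unavailable. One remedy is to compare
the regressions on many small sets of covariates and to correct for
multiplicity. This paper is about the power of such a procedure.

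The model is
\begin{equation}\label{eq:model}
Y^{(i)}=X^{(i)}\beta^{(i)}+\epsilon^{(i)},\qquad i=1,2,
\end{equation}
where the row vector $X^{(i)}\sim\mathcal N(0_p,\Sigma^{(i)})$ is independent
of $\epsilon^{(i)}\sim\mathcal N(0,(\sigma^{(i)})^2)$, the matrix
$\Sigma^{(i)}$ is positive definite, and $\sigma^{(i)}>0$. All parameters are
unknown. The data are two independent samples $(\Y^{(i)},\X^{(i)})$ of sizes
$n_i$, with $2\le n:=n_1\wedge n_2<p$. The null hypothesis says that the two
triples $(\beta^{(i)},\sigma^{(i)},\Sigma^{(i)})$ coincide, and the
alternative that the two pairs $(\beta^{(i)},\sigma^{(i)})$ differ.

\subsection{Related work}

The test studied here is due to Charbonnier, Verzelen and Villers \cite{CVV},
who built on the one-sample procedures of \cite{BHL,VV}. Their main result is
the sparsity-adaptive power bound \cite[Theorem 4.1]{CVV}, together with its
general form \cite[Theorem 4.3]{CVV}. The proof goes through five lemmas, which
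bound separately the null quantiles of each statistic and its deviations under
the alternative. It imports a bound on Fisher quantiles as well as $\chi^2$ and
Wishart inequalities. The Lasso version \cite[Theorem 4.4]{CVV} takes five more
lemmas and imports Lasso risk bounds and a restricted eigenvalue theorem. We
know of no other proof of these results; later work on the two-sample problem,
such as \cite{ZB,GW}, studies different tests.

Several ideas below are borrowed. Deriving the properties of least squares from
an approximate isometry on the span of the covariates and the response is
standard in sketching \cite{Sarlos}, and our proof of that isometry is the usual
net argument \cite{Vershynin}. Lemma \ref{lem:path} is a variant of the pathwise
sparsity bound of Zhang and Huang \cite[Theorem 1]{ZH}; see also \cite{Foucart}.
Measuring the noise by its largest coordinates rather than by its supremum norm
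is in the spirit of \cite{BLT}. From \cite{CVV} we keep the choice of the two
sets on which a difference is detected, and the idea of viewing one block of
the Lasso as a Lasso with perturbed noise.

\subsection{Our contribution}

We replace the separate probabilistic analyses by a single event, on which
empirical and population second moments agree up to a relative error $\eta$.
Three observations then suffice.
\begin{enumerate}
\item The ratio of the residual variances is the true ratio times a pivot. The
event that localizes the pivot therefore also bounds the $p$-value, and no
Fisher quantile has to be estimated.
\item The $p$-values for the coefficients involve a complicated parameter
$\lambda^*$. This parameter is the exact minimizer of a majorant of the
exponent, so it can be replaced by any convenient value.
\item The resulting implication is deterministic, so it applies to sets chosen
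from the data. The same event also controls the Lasso path.
\end{enumerate}
Section \ref{sec:test} recalls the test and Section \ref{sec:power} states the
results. Section \ref{sec:disc} discusses their scope. The proofs, which use no
result of \cite{CVV}, are in Section \ref{sec:proofs}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_q$ for the other $\ell_q$
norms, $|v|_0$ for the size of the support of $v$, and
$\|v\|_\Sigma^2=v^\intercal\Sigma v$. The vectors of $\R^p$ supported in $S$
form the subspace $\R^S$. The numbers $\alpha,\delta\in(0,1)$ are the target
type I and type II errors, and
\[
\ell=\log\frac1{\alpha\delta},\qquad \Delta=\beta^{(1)}-\beta^{(2)},\qquad
s=|\beta^{(1)}|_0\vee|\beta^{(2)}|_0\vee1,\qquad s_\Delta=|\Delta|_0 .
\]
Finally $g(x)=x+1/x-2$, so that $g(x^2)=(x-1/x)^2$.

\section{Description of the testing strategy}\label{sec:test}

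Everything in this section comes from \cite[Sections 2 and 3]{CVV}.

\subsection{Test collections}

For $1\le k\le n/2$, the collection $\cS_{\le k}$ consists of the nonempty
subsets of $\{1,\dots,p\}$ with at most $k$ elements. To define the data-driven
collection $\SL$, stack the samples as $\Y=\W\theta_*+\boldsymbol\epsilon$, where
\[
\W=\begin{bmatrix}\X^{(1)}&\X^{(1)}\\ \X^{(2)}&-\X^{(2)}\end{bmatrix},\qquad
\theta_*=\begin{bmatrix}\theta_*^{(1)}\\ \theta_*^{(2)}\end{bmatrix}
=\frac12\begin{bmatrix}\beta^{(1)}+\beta^{(2)}\\ \Delta\end{bmatrix}.
\]
The Lars-Lasso algorithm \cite{lars,Tib} returns a continuous path
$(\widehat\theta_\lambda)_{\lambda>0}$ of minimizers of
$\|\Y-\W\theta\|^2/(2n)+\lambda|\theta|_1$, which vanishes for large $\lambda$.
Let $\lambda$ decrease until
$\supp(\widehat\theta^{(1)}_\lambda)\cup\supp(\widehat\theta^{(2)}_\lambda)$
reaches size $D_{\max}=\lfloor n/2\rfloor$. Then $\SL$ gathers the singletons
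and all the nonempty values taken up to that point by this union and by
$\supp(\widehat\theta^{(2)}_\lambda)$.

\subsection{Parametric statistics and $p$-values}

Let $1\le|S|\le n/2$. Denote by $\widehat\beta^{(i)}_S$ the least squares
estimator over $\R^S$ in sample $i$, and put
$(\widehat\sigma_S^{(i)})^2=\|\Y^{(i)}-\X^{(i)}\widehat\beta_S^{(i)}\|^2/n_i$.
The statistics are
\[
F_{S,V}=g\big[(\widehat\sigma_S^{(1)}/\widehat\sigma_S^{(2)})^2\big],\qquad
F_{S,1}=\frac{\|\X^{(2)}(\widehat\beta_S^{(1)}-\widehat\beta_S^{(2)})\|^2}
{n_2\,(\widehat\sigma_S^{(1)})^2}.
\]
The first has the exact $p$-value $\tilde q_{V,S}=\overline Q(F_{S,V})$, where
\begin{equation}\label{eq:R}
\overline Q(u)=\P[g(R)\ge u],\qquad
R=\frac{\chi^2(n_1-|S|)/n_1}{\chi^2(n_2-|S|)/n_2},
\end{equation}
the two $\chi^2$ variables being independent.

The second is given the conservative $p$-value
$\tilde q_{1,S}=\widetilde Q(F_{S,1})$, defined as follows. Put $N=n_1-|S|$ and
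let $a=(a_1,\dots,a_{|S|})$ list the positive eigenvalues of
\begin{equation}\label{eq:a}
\frac{n_1}{n_2N}\,\X_S^{(2)}\Big[(\X_S^{(1)\intercal}\X_S^{(1)})^{-1}
+(\X_S^{(2)\intercal}\X_S^{(2)})^{-1}\Big]\X_S^{(2)\intercal},
\end{equation}
where $\X_S^{(i)}$ retains the columns in $S$. If $u\le|a|_1$, then
$\widetilde Q(u)=1$. Otherwise $\widetilde Q(u)=\exp\psi_u(\lambda^*)$, where
\[
\psi_u(\lambda)=-\frac12\sum_j\log(1-2\lambda a_j)
-\frac N2\log\Big(1+\frac{2\lambda u}{N}\Big)
\]
and $\lambda^*$ is the smallest root of
\[
P_u(\lambda)=\frac{4u}{N}\Big(|a|_1-\frac{\|a\|^2}{|a|_\infty}\Big)\lambda^2
-2\Big(\frac{|a|_1u}{N|a|_\infty}+u+\frac{\|a\|^2}{|a|_\infty}-|a|_1\Big)\lambda
+\frac{u-|a|_1}{|a|_\infty}.
\]
Definition 3.2 of \cite{CVV} writes this root out explicitly. Exchanging the
samples gives $F_{S,2}$ and $\tilde q_{2,S}$.

\subsection{Bonferroni calibration}

Given thresholds $\alpha_{i,S}$, call $S$ \emph{accepted} if
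$\tilde q_{i,S}>\alpha_{i,S}$ for $i=V,1,2$. The test $T^B_{\cS}$ equals $1$,
and rejects, when some $S\in\cS$ is not accepted. We write
$\alpha_S=\min_i\alpha_{i,S}$. For $\cS_{\le k}$ the thresholds are
\begin{equation}\label{eq:weights}
\tfrac12\alpha_{V,S}=\alpha_{1,S}=\alpha_{2,S}
=\frac{\alpha}{4k}\binom{p}{|S|}^{-1},
\end{equation}
and for $\SL$ they are the same with $k=D_{\max}$.

\section{Power and Adaptation to Sparsity}\label{sec:power}

\subsection{Symmetrized Kullback-Leibler divergence}

Regressing $Y^{(i)}$ on the covariates in $S$ gives
$Y^{(i)}=X^{(i)}\beta_S^{(i)}+\epsilon_S^{(i)}$. Here $\beta^{(i)}_S$ is the
$\Sigma^{(i)}$-orthogonal projection of $\beta^{(i)}$ onto $\R^S$, and
$\epsilon^{(i)}_S$ is Gaussian, independent of these covariates, with variance
\begin{equation}\label{eq:sigmaS}
(\sigma_S^{(i)})^2=(\sigma^{(i)})^2
+\|\beta^{(i)}-\beta_S^{(i)}\|^2_{\Sigma^{(i)}}\le\var[Y^{(i)}].
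\end{equation}
Put $\Delta_S=\beta^{(1)}_S-\beta^{(2)}_S$. The symmetrized divergence $\K(S)$
between the two conditional laws, denoted $\K_1(S)+\K_2(S)$ in \cite{CVV}, is
given by
\begin{equation}\label{eq:K}
2\K(S)=g\big[(\sigma_S^{(1)}/\sigma_S^{(2)})^2\big]
+\frac{\|\Delta_S\|^2_{\Sigma^{(2)}}}{(\sigma_S^{(1)})^2}
+\frac{\|\Delta_S\|^2_{\Sigma^{(1)}}}{(\sigma_S^{(2)})^2}.
\end{equation}
Let $\varphi_S\ge1$ be the smallest number such that
$\varphi_S^{-1}\|v\|^2_{\Sigma^{(1)}}\le\|v\|^2_{\Sigma^{(2)}}
\le\varphi_S\|v\|^2_{\Sigma^{(1)}}$ on $\R^S$. For $S=\{1,\dots,p\}$ we simply
write $\K$ and $\varphi$. Clearly $\varphi_S\le\varphi$.

\begin{remark}\label{rem:phi}
In \cite{CVV}, $\varphi_S$ is the top eigenvalue of a sum of two positive
matrices. Ours is the larger of their two top eigenvalues, hence no greater.
The results below thus hold with either definition.
\end{remark}

\subsection{Power of $T^B_{\cS_{\le k}}$}

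The following assumptions involve a small constant $c$.
\begin{align*}
\mathbf{A.1}:&\qquad \ell\le cn.\\
\mathbf{A.2}:&\qquad |\beta^{(1)}|_0+|\beta^{(2)}|_0\le k\wedge\frac{cn}{\log p},
\qquad \log p\le n.
\end{align*}

\begin{thrm}[Theorem 4.1 of \cite{CVV}]\label{thm:main}
There are universal constants $c,C>0$ such that, under {\bf A.1} and {\bf A.2},
$\P[T^B_{\cS_{\le k}}=1]\ge1-\delta$ whenever
\begin{equation}\label{eq:rate1}
\K\ge C\varphi\,\frac{s\log p+\ell}{n},
\end{equation}
and also whenever $\Sigma^{(1)}=\Sigma^{(2)}=\Sigma$ and
\begin{equation}\label{eq:rate2}
\frac{\|\Delta\|_\Sigma^2}{\var[Y^{(1)}]\wedge\var[Y^{(2)}]}
\ge C\,\frac{s_\Delta\log p+\ell}{n}.
\end{equation}
\end{thrm}

\subsection{Power of $T^B_{\cS}$ for any deterministic $\cS$}

\begin{thrm}[Theorem 4.3 of \cite{CVV}]\label{thm:oracle}
Let $\cS$ be a deterministic collection with arbitrary deterministic thresholds.
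Take $S\in\cS$ and put $t=\max\{|S|+2,\ \log(1/\alpha_S),\ \log(1/\delta)\}$. If
\[
t\le\frac n{3600}\qquad\text{and}\qquad \K(S)\ge3600\,\varphi_S\,\frac tn,
\]
then $\P[T^B_\cS=1]\ge1-\delta$.
\end{thrm}

\begin{remark}
The form stated in \cite{CVV} follows from
$t\le3[|S|+\log(1/(\alpha_S\delta))]$ and $1/n\le1/n_1+1/n_2$. The statements
there allow the constants to depend on $(\alpha,\delta)$. Ours do not.
\end{remark}

\subsection{Power of $T^B_{\SL}$}

As in \cite[Theorem 4.4]{CVV}, we now take $n_1=n_2$. Let
$[\mu_-,\mu_+]\subset(0,\infty)$ contain the eigenvalues of $\Sigma^{(1)}$ and
$\Sigma^{(2)}$, so that $\varphi\le\mu_+/\mu_-$. The sparsity assumptions become
\begin{align*}
\mathbf{A.3}:&\qquad |\beta^{(1)}|_0\vee|\beta^{(2)}|_0\le\frac{cn}{\log p},
\qquad\log p\le n.\\
\mathbf{A.4}:&\qquad s^2\log p\le c\,n\,s_\Delta.
\end{align*}

\begin{thrm}\label{thm:lasso}
There are $c,C>0$, depending only on $\mu_-$ and $\mu_+$, such that
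$\P[T^B_{\SL}=1]\ge1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(i)] {\bf A.1}, {\bf A.3} and \eqref{eq:rate1} hold;
\item[(ii)] $\Sigma^{(1)}=\Sigma^{(2)}=\Sigma$, and {\bf A.1}, {\bf A.4} and
\eqref{eq:rate2} hold.
\end{enumerate}
\end{thrm}

\begin{remark}
Since \eqref{eq:rate2} forces $s_\Delta\ge1$, Condition {\bf A.4} is weaker than
the condition $s\lesssim\sqrt{n/\log p}$ of \cite{CVV}. The inequality
$\log p\le n$ in {\bf A.3} is automatic unless $\beta^{(1)}=\beta^{(2)}=0$. It
is not displayed in \cite[Theorem 4.4]{CVV}, but the treatment of that case in
\cite{CVV} also needs $\log p\lesssim n$.
\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{Scope.} The test has not been modified: the statistics, the
approximate $p$-values and the thresholds are those of \cite{CVV}. We do not
revisit the matching lower bound \cite[Proposition 4.2]{CVV}, which is already a
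short reduction to \cite{VV}. Nor do we treat the refinements of the Lasso
theorem to restricted eigenvalues and unequal sample sizes
\cite[Propositions 4.5 and 4.6]{CVV}.

\paragraph{Arguing from acceptance.} We assume that a set is accepted and bound
its divergence. The variance statistic then shows at once that the two noise
levels are comparable. This removes the case distinctions on their ratio, and it
is what yields the smaller of the two variances in Theorem \ref{thm:lasso}(ii).

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:oracle}}

Given $S$ and $t>0$, put $\eta=12\sqrt{t/n}$. Let $\cE(S,t)$ be the event that,
for $i=1,2$ and all $U,V$ in the linear span of $Y^{(i)}$, $\epsilon^{(i)}$ and
$(X^{(i)}_j)_{j\in S}$,
\begin{equation}\label{eq:event}
\big|\widehat\E[UV]-\E[UV]\big|\le\eta\sqrt{\E[U^2]\,\E[V^2]},
\end{equation}
where $\widehat\E$ is the average over sample $i$. As \eqref{eq:event} is
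uniform, it may be applied to linear combinations with data-dependent
coefficients. We also set
$R_S=(\widehat\sigma^{(1)}_S/\sigma^{(1)}_S)^2/
(\widehat\sigma^{(2)}_S/\sigma^{(2)}_S)^2$.

\begin{lemma}[The event]\label{lem:event}
If $|S|+2\le t\le n/3600$, then $\P[\cE(S,t)]\ge1-e^{-t}$.
\end{lemma}

\begin{lemma}[The variance $p$-value]\label{lem:var}
Let $r\ge1$ satisfy $\P[R_S\notin[1/r,r]]\le\alpha_S$. If $R_S\in[1/r,r]$ and
$S$ is accepted, then $\sigma_S^{(1)}/\sigma_S^{(2)}\in[1/r,r]$.
\end{lemma}

\begin{lemma}[The coefficient $p$-value]\label{lem:coef}
If $|S|\le t\le N/12$ and $u\ge8t|a|_\infty$, then $\widetilde Q(u)\le e^{-t}$.
\end{lemma}

Theorem \ref{thm:oracle} is immediate from Lemma \ref{lem:event} and the next
statement.

\begin{proposition}\label{prop:key}
Let $(|S|+2)\vee\log(1/\alpha_S)\le t\le n/3600$. On $\cE(S,t)$, if $S$ is
accepted, then $\K(S)<25\varphi_S\eta^2=3600\varphi_St/n$.
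\end{proposition}

\begin{proof}
Abbreviate $\sigma_i=\sigma^{(i)}_S$, $\widehat\sigma_i=\widehat\sigma_S^{(i)}$
and $h_i=\widehat\beta^{(i)}_S-\beta^{(i)}_S$. We have $\eta\le1/5$, so
$r:=(1+\eta)/(1-\eta)\le3/2$.

\emph{Variances.} The numbers $\widehat\sigma_i^2$ and $\sigma_i^2$ are the
minima over $v\in\R^S$ of $\widehat\E[(Y^{(i)}-X^{(i)}v)^2]$ and of
$\E[(Y^{(i)}-X^{(i)}v)^2]$. By \eqref{eq:event}, their ratio lies in
$[1-\eta,1+\eta]$. Hence $R_S\in[1/r,r]$ on $\cE(S,t)$, an event of probability
at least $1-\alpha_S$. Lemma \ref{lem:var} gives
$\sigma_1/\sigma_2\in[1/r,r]$. The first term of \eqref{eq:K} is therefore at
most $(r-1/r)^2=16\eta^2/(1-\eta^2)^2<18\eta^2$.

\emph{Coefficients.} The normal equations and \eqref{eq:event} give
\[
(1-\eta)\|h_i\|^2_{\Sigma^{(i)}}\le\widehat\E[(X^{(i)}h_i)^2]
=\widehat\E[\epsilon_S^{(i)}X^{(i)}h_i]\le\eta\sigma_i\|h_i\|_{\Sigma^{(i)}},
\]
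so $\|h_i\|_{\Sigma^{(i)}}\le\frac54\eta\sigma_i$. The second summand in
\eqref{eq:a} is a multiple of an orthogonal projection, whence
\[
|a|_\infty\le\frac{n_1}{n_2N}
\Big(\max_{v\in\R^S\setminus\{0\}}\frac{\|\X^{(2)}v\|^2}{\|\X^{(1)}v\|^2}+1\Big)
\le\frac{n_1}N\Big(\frac{r\varphi_S}{n_1}+\frac1{n_2}\Big)
\le\frac{3\varphi_S}n .
\]
As $S$ is accepted, Lemma \ref{lem:coef} forces
$F_{S,1}\le24\varphi_St/n=\varphi_S\eta^2/6$. Thus
\[
\|\widehat\beta^{(1)}_S-\widehat\beta_S^{(2)}\|^2_{\Sigma^{(2)}}
\le rF_{S,1}\sigma_1^2\le\tfrac14\varphi_S\eta^2\sigma_1^2 .
\]
Since $\Delta_S=(\widehat\beta^{(1)}_S-\widehat\beta_S^{(2)})-h_1+h_2$ and
$\sigma_2\le\frac32\sigma_1$, we obtain
\[
\|\Delta_S\|_{\Sigma^{(2)}}
\le\big(\tfrac12+\tfrac54+\tfrac{15}8\big)\sqrt{\varphi_S}\,\eta\sigma_1
\le4\sqrt{\varphi_S}\,\eta\sigma_1 .
\]
The second term of \eqref{eq:K} is thus at most $16\varphi_S\eta^2$, and so is
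the third by symmetry. Altogether $2\K(S)<50\varphi_S\eta^2$.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{lem:event}]
Fix $i$. In an $L^2$-orthonormal basis of the span, whose dimension is at most
$t$, the form $\widehat\E[UV]-\E[UV]$ is a symmetric matrix $A$, and
\eqref{eq:event} says that $\|A\|_{\rm op}\le\eta$. By comparison of volumes, the
unit sphere has a $1/4$-net with at most $9^t$ points. Taking the maximum over
this net, $\|A\|_{\rm op}\le\max|x^\intercal Ax|+\frac12\|A\|_{\rm op}$. Each
$x^\intercal Ax$ is distributed as $\chi^2(n_i)/n_i-1$. By Lemma
\ref{lem:chi2} with $y=\eta/2$ and a union bound over both nets, the failure
probability is at most
$4\cdot9^te^{-n\eta^2/32}=4\cdot9^te^{-9t/2}\le e^{-t}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Whatever the parameters, $n_i(\widehat\sigma_S^{(i)}/\sigma_S^{(i)})^2$ follows
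the $\chi^2(n_i-|S|)$ distribution, so $R_S$ has the law of $R$ in \eqref{eq:R}.
Put $\widehat\rho=(\widehat\sigma_S^{(1)}/\widehat\sigma_S^{(2)})^2$. If
$\widehat\rho\notin[1/r,r]$, then $F_{S,V}>g(r)$ and
$\tilde q_{V,S}\le\P[g(R)>g(r)]\le\alpha_S$, contrary to acceptance. Hence
$(\sigma^{(1)}_S/\sigma^{(2)}_S)^2=\widehat\rho/R_S\in[r^{-2},r^2]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coef}]
Note that $|a|_1\le u/8$. For $0\le\lambda<1/(2|a|_\infty)$, let
\[
H(\lambda)=|a|_1+\frac{2\lambda\|a\|^2}{1-2\lambda|a|_\infty}
-\frac{u}{1+2\lambda u/N}.
\]
This function appears in \cite{CVV} as an approximation of $\psi_u'$. In fact
$\psi_u'\le H$, because
$a_j/(1-2\lambda a_j)=a_j+2\lambda a_j^2/(1-2\lambda a_j)$. Moreover $H$
increases from $|a|_1-u<0$ to $+\infty$, and
\[
|a|_\infty P_u(\lambda)=-(1-2\lambda|a|_\infty)(1+2\lambda u/N)H(\lambda).
\]
At the zero of $H$, the convex polynomial $P_u$ passes from positive to
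negative values, so this zero is $\lambda^*$. Thus $\lambda^*$ minimizes
$\int_0^\lambda H$, and for every $\lambda$ in the interval,
\[
\psi_u(\lambda^*)\le\int_0^{\lambda^*}H\le\int_0^\lambda H\le\lambda H(\lambda).
\]
Choose $\lambda=2t/u$. Then $2\lambda|a|_\infty\le1/2$ and $2\lambda u/N\le1/3$.
Using $\|a\|^2\le|a|_1|a|_\infty$, we get $H(\lambda)\le2|a|_1-3u/4\le-u/2$,
that is $\lambda H(\lambda)\le-t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

For $j\ge1$ put $t_j=4j\log p+\ell$. As $p\ge3$ and $4k\le p^3$, the thresholds
\eqref{eq:weights} satisfy
\begin{equation}\label{eq:tj}
\max\{|S|+2,\ \log(1/\alpha_S),\ \log(1/\delta)\}\le t_{|S|}.
\end{equation}
Take $c=1/18000$ and $C\ge28800$.

Suppose first that $S=\supp(\beta^{(1)})\cup\supp(\beta^{(2)})$ is nonempty. Then
$S\in\cS_{\le k}$, $\K(S)=\K$, $t_{|S|}\le5cn=n/3600$ and
$t_{|S|}\le8(s\log p+\ell)$. Under \eqref{eq:rate1}, Theorem \ref{thm:oracle}
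applies to $S$. Under \eqref{eq:rate2}, it applies to the nonempty subset
$S'=\supp(\Delta)$. Indeed, the two projections onto $\R^{S'}$ then coincide, so
$\Delta_{S'}=\Delta$ and $\varphi_{S'}=1$. By \eqref{eq:sigmaS} and
\eqref{eq:K}, $2\K(S')$ is at least the left-hand side of \eqref{eq:rate2}.

Suppose now that $\beta^{(1)}=\beta^{(2)}=0$. Only \eqref{eq:rate1} can hold, and
$S=\{1\}$ satisfies $\K(S)=\K$. If $t_1\le n/3600$, Theorem \ref{thm:oracle}
applies again. Otherwise $\K\ge C/14400$, while $t_1\le5n$ by {\bf A.1} and
{\bf A.2}. Fix $x_0>1$ such that $xe^{1-x}\le e^{-24}$ for $x=x_0$ and
$x=1/x_0$, and put $r=2x_0^2$. Since $n_i-1\ge n_i/2$, Lemma \ref{lem:chi2} gives
\[
\P[R_S\notin[1/r,r]]\le4e^{-6n}\le e^{-t_1}\le\alpha_S\wedge\delta .
\]
By Lemma \ref{lem:var}, outside an event of probability at most $\delta$,
acceptance of $S$ implies $2\K\le g(r^2)$. This is impossible when $C$ is a large
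enough universal constant. \qed

\subsection{Proof of Theorem \ref{thm:lasso}}

We use the following deterministic lemma twice.

\begin{lemma}[Lasso path]\label{lem:path}
Let $G$ be a positive semidefinite matrix and $0<c_-\le c_+$. Let $j\ge1$ and
$M>9(c_+/c_-)^2$ be integers, and let $|\theta|_0\le j$. Let
$\widehat\theta_\lambda$ and $z_\lambda$ be continuous in
$\lambda\in[\lambda_0,\infty)$, where $\lambda_0>0$, with
$\widehat\theta_\lambda=0$ for large $\lambda$. Assume that, for all
$\lambda\ge\lambda_0$,
\[
\tau_\lambda:=\lambda^{-1}\big[z_\lambda-G(\widehat\theta_\lambda-\theta)\big]
\]
is a subgradient of $|\cdot|_1$ at $\widehat\theta_\lambda$, and that
\[
c_-\|v\|^2\le v^\intercal Gv\le c_+\|v\|^2,\qquad
|v^\intercal z_\lambda|\le\lambda\sqrt j\,\|v\|
\qquad\text{whenever }|v|_0\le2Mj.
\]
Then $|\widehat\theta_\lambda|_0\le Mj$ and
$\|\widehat\theta_\lambda-\theta\|\le2\lambda\sqrt j/c_-$ for all
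$\lambda\ge\lambda_0$.
\end{lemma}

The case $\beta^{(1)}=\beta^{(2)}=0$ was settled in Section \ref{sec:proofmain},
because $\{1\}\in\SL$. In all other cases, since $s_\Delta\le2s$, the assumptions
of (i) or of (ii) give $s\log p+\ell\le3cn$. Below, $L$ depends only on $\mu_\pm$
and may change at each occurrence. Let $M$ be the least integer larger than
$81(\mu_+/\mu_-)^2$, and put
\[
d=4s\ge|\theta_*|_0,\qquad\bar\sigma=\sigma^{(1)}\vee\sigma^{(2)},\qquad
\eta_j=12\sqrt{t_j/n},\qquad\lambda_j=4\bar\sigma\eta_j\sqrt{2M\mu_+/j}.
\]
Note that $\eta_{mj}\le\sqrt m\,\eta_j$ for $m\geq 1$, that $\lambda_j$ is
nonincreasing in $j$, and that $\eta_d^2\le Lc$. For small $c$ we have
$t_{4Md}\le n/3600$, and in particular $4Md<D_{\max}$.

By Lemma \ref{lem:event}, the events $\cE(S,t_{|S|})$ with $1\le|S|\le4Md$ hold
simultaneously with probability at least
$1-\sum_{j\ge1}p^je^{-t_j}\ge1-\delta$. Assume that they hold and that
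$T^B_{\SL}=0$. We shall contradict \eqref{eq:rate1} in case (i) and
\eqref{eq:rate2} in case (ii). Proposition \ref{prop:key} and \eqref{eq:tj} give,
for $1\le j\le d$,
\begin{equation}\label{eq:accepted}
\K(S)\le L\eta_j^2\qquad\text{for all }S\in\SL\text{ with }|S|\le Mj .
\end{equation}

\paragraph{The path.} Let $G=\W^\intercal\W/n$ and
$z=\W^\intercal\boldsymbol\epsilon/n$. For $v=(v^{(1)},v^{(2)})\in\R^{2p}$ put
$v_\pm=v^{(1)}\pm v^{(2)}$. Then $\W v=(\X^{(1)}v_+,\X^{(2)}v_-)$ and
$\|v_+\|^2+\|v_-\|^2=2\|v\|^2$. If $j\le d$ and $|v|_0\le2Mj$, then
\eqref{eq:event} yields
\begin{equation}\label{eq:design}
\mu_-\|v\|^2\le v^\intercal Gv\le3\mu_+\|v\|^2,\qquad
|v^\intercal z|\le2\eta_{2Mj}\bar\sigma\sqrt{\mu_+}\,\|v\|
\le\tfrac12\lambda_j\sqrt j\,\|v\|.
\end{equation}
The optimality conditions of the Lasso are exactly the subgradient assumption of
Lemma \ref{lem:path} with $\theta=\theta_*$ and $z_\lambda=z$. Taking $j=d$, we get
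\begin{equation}\label{eq:lasso}
|\widehat\theta_\lambda|_0\le Md,\qquad
\|\widehat\theta_\lambda-\theta_*\|\le L\lambda\sqrt d
\qquad\text{for all }\lambda\ge\lambda_d .
\end{equation}
In particular, the construction of $\SL$ does not stop while $\lambda\ge\lambda_d$.

\paragraph{Case (i).} Let
$S=\supp(\widehat\theta^{(1)}_{\lambda_d})\cup\supp(\widehat\theta^{(2)}_{\lambda_d})$,
replaced by $\{1\}$ if it is empty. Then $S\in\SL$ and $|S|\le Md$. The vectors
$\widehat\theta^{(1)}_{\lambda_d}\pm\widehat\theta^{(2)}_{\lambda_d}\in\R^S$ are
within $L\bar\sigma\eta_d$ of $\beta^{(1)}$ and $\beta^{(2)}$ respectively. Since
$\beta_S^{(i)}$ is a projection, and by \eqref{eq:sigmaS},
\[
\|\beta^{(i)}-\beta_S^{(i)}\|+|\sigma^{(i)}-\sigma_S^{(i)}|\le L\bar\sigma\eta_d,
\qquad i=1,2.
\]
On the other hand \eqref{eq:K}, the inequality $g(x^2)\ge(x-1)^2$ and
\eqref{eq:accepted} give
\[
\|\Delta_S\|+|\sigma_S^{(1)}-\sigma_S^{(2)}|
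\le L\big(\sigma^{(1)}_S\vee\sigma_S^{(2)}\big)\sqrt{\K(S)}\le L\bar\sigma\eta_d .
\]
By the triangle inequality,
$\|\Delta\|+|\sigma^{(1)}-\sigma^{(2)}|\le L\bar\sigma\eta_d$. For small $c$ this
implies $\sigma^{(1)}\wedge\sigma^{(2)}\ge\bar\sigma/2$, and then
\begin{equation}\label{eq:Ksmall}
\K\le L\eta_d^2 ,
\end{equation}
which contradicts \eqref{eq:rate1} for large $C$.

\paragraph{Case (ii).} Put $j=s_\Delta\in[1,d]$. It suffices to bound the
left-hand side of \eqref{eq:rate2} by $L\eta_j^2$. That quantity is at most
$2\K$, and \eqref{eq:Ksmall} is still valid. If $\ell\ge s\log p$, then
$\eta_d\le L\eta_j$ and we are done. Otherwise $t_d\le17s\log p$, and {\bf A.4}
gives $d\eta_d^2\le Lcj$.

Split $G$ into $p\times p$ blocks. The second block of the optimality conditions
is the subgradient assumption of Lemma \ref{lem:path} for
$\widehat\theta_\lambda^{(2)}$, with matrix $G_{22}$, target $\Delta/2$ and noise
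\[
z_\lambda=z^{(2)}-G_{21}w_\lambda,\qquad
w_\lambda=\widehat\theta_\lambda^{(1)}-\theta_*^{(1)}.
\]
The block $G_{21}=(\X^{(1)\intercal}\X^{(1)}-\X^{(2)\intercal}\X^{(2)})/n$ is a
difference of two estimates of the same $\Sigma$. For $\lambda\ge\lambda_j$ and
$|v|_0\le2Mj$, it follows from \eqref{eq:event} and \eqref{eq:lasso} that
\[
|v^\intercal G_{21}w_\lambda|\le2\eta_{4Md}\,\mu_+\|v\|\,\|w_\lambda\|
\le L\eta_d\lambda\sqrt d\,\|v\|\le\tfrac12\lambda\sqrt j\,\|v\|
\]
for small $c$. Together with \eqref{eq:design} applied to $(0,v)$, this verifies
the remaining assumptions of the lemma on $[\lambda_j,\infty)$. Therefore
$|\widehat\theta^{(2)}_{\lambda_j}|_0\le Mj$ and
$\|2\widehat\theta^{(2)}_{\lambda_j}-\Delta\|\le L\bar\sigma\eta_j$.

Let $S=\supp(\widehat\theta^{(2)}_{\lambda_j})$, replaced by $\{1\}$ if it is
empty, and put $\underline\sigma=\sigma_S^{(1)}\wedge\sigma_S^{(2)}$. By
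\eqref{eq:accepted}, $\K(S)\le L\eta_j^2\le1$ for small $c$. Hence
$\|\Delta_S\|_\Sigma\le L\underline\sigma\eta_j$ and
$\bar\sigma\le\sigma_S^{(1)}\vee\sigma_S^{(2)}\le2\underline\sigma$. As
$\Delta_S$ is the $\Sigma$-orthogonal projection of $\Delta$ onto $\R^S$,
\[
\|\Delta\|_\Sigma\le\|\Delta_S\|_\Sigma
+\|\Delta-2\widehat\theta^{(2)}_{\lambda_j}\|_\Sigma\le L\underline\sigma\eta_j .
\]
Since $\underline\sigma^2\le\var[Y^{(1)}]\wedge\var[Y^{(2)}]$, this is the
required bound. \qed

\begin{proof}[Proof of Lemma \ref{lem:path}]
The set $\Lambda=\{\lambda\ge\lambda_0:|\widehat\theta_\lambda|_0\le Mj\}$ is
closed and nonempty. Let $\lambda\in\Lambda$ and
$h=\widehat\theta_\lambda-\theta$, so that $|h|_0\le2Mj$. We have
$|\tau_\lambda|_\infty\le1$, and $h_m\tau_{\lambda,m}\ge0$ for
$m\notin\supp(\theta)$. Therefore
\[
c_-\|h\|^2\le h^\intercal Gh=h^\intercal z_\lambda-\lambda h^\intercal\tau_\lambda
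\le2\lambda\sqrt j\,\|h\|,
\]
which is the claimed error bound at $\lambda$.

Suppose that $|\tau_{\lambda,m}|=1$ on a set of $Mj$ indices. Let $v$ be the
restriction of $\tau_\lambda$ to this set, scaled to unit length. By the
Cauchy-Schwarz inequality for $G$,
\[
\lambda\sqrt{Mj}=v^\intercal z_\lambda-v^\intercal Gh
\le\lambda\sqrt j+c_+\|h\|\le3(c_+/c_-)\lambda\sqrt j,
\]
contrary to the choice of $M$. So fewer than $Mj$ coordinates of $\tau_\lambda$
have modulus one. By continuity this stays true near $\lambda$, and the support
of $\widehat\theta_\lambda$ is always among those coordinates. Thus $\Lambda$ is
also open in $[\lambda_0,\infty)$, and it is the whole interval.
\end{proof}

\subsection{Technical lemma}

\begin{lemma}[Chernoff bound]\label{lem:chi2}
Let $Z$ be distributed as $\chi^2(m)/m$. Then $(xe^{1-x})^{m/2}$ bounds
$\P[Z\ge x]$ for $x\ge1$ and $\P[Z\le x]$ for $0<x\le1$. Consequently
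$\P[|Z-1|\ge y]\le2e^{-my^2/8}$ for $0<y<1$.
\end{lemma}

\begin{proof}
Apply Markov's inequality to $e^{\lambda mZ}$, whose mean is
$(1-2\lambda)^{-m/2}$, with $2\lambda=1-1/x$. The last claim follows from
$y-\log(1+y)\ge y^2/4$ for $|y|<1$.
\end{proof}

\end{document}
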